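\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\ah}{h_{\mathrm{anti}}}
\newcommand{\hb}{h_{\mathrm{bis}}}
\newcommand{\agw}{\alpha_{\mathrm{GW}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\js}{\langle s\rangle}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dev}{dev}

\begin{document}
\title{Polynomial convergence and nearly optimal approximation\\ for anti-Cheeger cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

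\begin{abstract}
The continuous iterative algorithm CIA1 of Shao and Yang is known to reach a local optimum of the anti-Cheeger cut problem after finitely many steps. We bound both the number of steps and the loss against the global optimum. On a graph with integer weights, volume $M$ and maximum degree $\Delta$, all but $O(M^4)$ iterates are cuts that maximize the objective function on a cone containing their closed orthant. From an initial point computable in randomized time polynomial in $M$, the expected objective values are at least $0.8776/(1+\Delta/M)$ times the optimum. For $\Delta=o(M)$, this ratio is within $0.001$ of the best possible under the Unique Games Conjecture. In fact, we prove Unique Games hardness at a constant strictly below the Goemans--Williamson ratio, which separates the anti-Cheeger cut from the maxcut.
\end{abstract}

\noindent\textbf{Keywords.} Anti-Cheeger cut; Maxcut; Iterative algorithm; Approximation ratio; Noise stability

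\noindent\textbf{AMS subject classifications.} 90C27; 05C85; 68W25; 68Q17; 90C32

\section{Introduction}

Let $G=(V,E)$ be a simple graph on $n$ vertices, with positive edge weights $w_{ij}$ and no isolated vertices. Write $d_i=\sum_jw_{ij}$, $\Delta=\max_id_i$, $\vol(S)=\sum_{i\in S}d_i$ and $M=\vol(V)$, and let $\cut(S)$ be the weight of the edges between $S$ and $S^c$. Weights are integers unless stated otherwise, so $n\le M$. The anti-Cheeger cut problem asks for
\begin{equation}
\ah(G)=\max_{S\subset V}\frac{\cut(S)}{\max\{\vol(S),\vol(S^c)\}}.
\end{equation}
Replacing the denominator by $M/2$ gives the maxcut. By \cite{CSZZ}, $\ah(G)$ is the maximum over $\R^n\setminus\{\vec0\}$ of
\begin{equation}
F(\vec x)=\frac{I(\vec x)}{2M\|\vec x\|_\infty-N(\vec x)},\qquad
I(\vec x)=\sum_{\{i,j\}\in E}w_{ij}|x_i-x_j|,\qquad
N(\vec x)=\min_{c\in\R}\sum_id_i|x_i-c|.
\end{equation}
We call $\vec x$ \emph{binary} if it is a positive multiple of some $\vec1_S-\vec1_{S^c}$. Then $F(\vec x)$ is the anti-Cheeger value of $S$.

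Building on an iteration for the maxcut \cite{SZZ}, Shao and Yang \cite{SY} designed the algorithm \textbf{CIA1} for maximizing $F$. Their main result, Theorem~3.2 of \cite{SY}, says that the objective values are eventually constant. From then on the iterates are optimal under single sign changes and in a normalized $\ell^\infty$-ball of radius $\frac12$. The theorem bounds neither the number of steps nor the ratio to $\ah(G)$. Later work includes a spectral theory \cite{SYZZ} and evolutionary heuristics \cite{SY26}. We know of no stated approximation ratio beyond the elementary $\frac12$, and no proof of the suggestion in \cite{SY} that the problem may be harder than the maxcut.

More is known for related problems. The maxcut admits the ratio $\agw=0.87856\ldots$ \cite{GW}, and any larger ratio is Unique Games hard \cite{KKMO,MOO}. For the max bisection, Raghavendra and Tan \cite{RT} obtained $0.85$, and Austrin, Benabbas and Georgiou \cite{ABG} obtained $0.8776$. Brakensiek, Huang, Potechin and Zwick \cite{BHPZ} found an integrality gap and a dictatorship test for it with ratio below $0.87853$. Their construction does not give a hardness reduction. It also chooses the measure of balance independently of the edges, whereas here that measure must be the volume.

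We strengthen the convergence theorem of \cite{SY} without changing the iteration. At most $35M^4$ iterates fail to be local maximizers, and the ball of radius $\frac12$ is replaced by a cone containing a closed orthant (see Theorem~\ref{thm:conv}). We then show that $\ah(G)$ agrees with a bisection value up to a factor $1+\Delta/M$. Together with \cite{ABG}, this provides an initial point from which \textbf{CIA1} has approximation ratio $0.8776/(1+\Delta/M)$ (see Theorem~\ref{thm:ratio}).

Most of our effort goes into the limit of such guarantees. We prove that some ratio strictly below $\agw$ is Unique Games hard, even on unweighted graphs with arbitrarily small $\Delta/M$ (see Theorem~\ref{thm:hard}). The proof of the Unique Games Conjecture announced in \cite{UG} would turn this into NP-hardness; we do not otherwise use it. The idea is to reward imbalance in one direction with a small coefficient $\lambda$. A rounding scheme that retained the ratio $\agw$ as $\lambda\to0$ would have to approach hyperplane rounding, and we show that it then loses at order $\lambda^2$.

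Section~\ref{sec:alg} describes the iteration and the initial point. Section~\ref{sec:loc} treats convergence, and Section~\ref{sec:quality} treats the approximation ratio. Section~\ref{sec:end} lists what remains open. Appendices~\ref{app:gauss} and~\ref{app:gap} contain the analysis behind the hardness result.

\section{Iterative algorithms}\label{sec:alg}

Fix $p\in[1,\infty]$ and $\vec x^0\neq\vec0$. With subgradients scaled by $2M$, the iteration of \cite{SY} is
\begin{subequations}\label{eq:iter}
\begin{align}
r^k&=F(\vec x^k),\\
\vec s^k&=\vec u^k+r^k\vec v^k,\qquad \vec u^k\in\partial I(\vec x^k),\quad \vec v^k\in\partial N(\vec x^k),\\
\vec x^{k+1}&\in\operatorname*{argmin}_{\|\vec x\|_p=1}\{2Mr^k\|\vec x\|_\infty-(\vec x,\vec s^k)\}.\label{eq:inner}
\end{align}
\end{subequations}
Both $I$ and $N$ are seminorms bounded by $M\|\cdot\|_\infty$. Hence $0\le F\le1$, $\|\vec v^k\|_1\le M$, and
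\begin{equation}\label{eq:sub}
I(\vec y)\ge(\vec y,\vec u^k),\qquad N(\vec y)\ge(\vec y,\vec v^k)\qquad\text{for all }\vec y,
\end{equation}
with equality at $\vec x^k$. It follows that $r^k$ is nondecreasing and that
\[
g^k:=\|\vec s^k\|_1-2Mr^k\ge0.
\]
\textbf{CIA1} makes particular choices of subgradients and takes a corner of the solution set in Eq.~\eqref{eq:inner}. We use only the following consequences of these choices.

\begin{proposition}[Sections 2 and 3 in \cite{SY}]\label{prop:cia}
The iterates of \textbf{CIA1} have these properties.
\begin{enumerate}
\item[(1)] The pairs $(\vec u^k,\vec v^k)$ lie in a finite set determined by $G$. For integer weights, $\vec u^k$ is integral and the entries of $\vec v^k$ have a common denominator at most $M$.
\item[(2)] If $g^k=0$, then $\vec x^{k+1}$ is binary. If $p\in\{1,\infty\}$, then $\vec x^{k+1}/\|\vec x^{k+1}\|_\infty\in\{0,\pm1\}^n$ for every $k$.
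\item[(3)] If $\vec x^k$ is binary and $g^k=0$, then $\|\vec s\|_1=2Mr^k$ for all $\vec s\in\partial(I+r^kN)(\vec x^k)$.
\end{enumerate}
\end{proposition}

The initial point comes from the following result.

\begin{proposition}[Theorem 1.1 in \cite{ABG}]\label{prop:abg}
A randomized polynomial-time algorithm splits any weighted graph of even order into two parts of equal size, with expected cut weight at least $0.8776$ times that of the best such partition.
\end{proposition}

Put
\[
\val(\vec x)=\frac1M\sum_{\{i,j\}\in E}w_{ij}(1-x_ix_j),\qquad
\Omega=\Big\{\vec x\in[-1,1]^n:\sum_id_ix_i=0\Big\},\qquad \hb(G)=\max_\Omega\val.
\]
We compute $\vec x^0$ in three steps. The second is the pipage rounding of Ageev and Sviridenko \cite{AS}.
\begin{description}
\item[Step 1] Form $\widehat G$ by replacing vertex $i$ with $d_i$ copies and joining each copy of $i$ to each copy of $j$ with weight $w_{ij}/(d_id_j)$. Apply Proposition~\ref{prop:abg} to $\widehat G$, label the two sides $\pm1$, and let $x_i$ be the average label of the copies of $i$. Then $\vec x\in\Omega$.
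\item[Step 2] While two coordinates $x_i,x_j$ lie in $(-1,1)$, consider the maximal segment in $\Omega$ through $\vec x$ with direction $\vec1_{\{i\}}/d_i-\vec1_{\{j\}}/d_j$. Move to its endpoint with the larger $\val$.
\item[Step 3] If one coordinate remains in $(-1,1)$, give it the sign that yields the larger $F$.
\end{description}
These steps take time polynomial in $M$.

\section{Local convergence}\label{sec:loc}

For a binary $\vec x$ that is positive exactly on $S$, let
\[
K(\vec x)=\{\vec y\neq\vec0: y_i\ge y_j\text{ for all }i\in S,\ j\in S^c\}.
\]
This cone contains every nonzero vector in the closed orthant of $\vec x$, and thus the neighborhood used in \cite{SY}. It also contains every cut obtained by moving any number of vertices in one direction. Theorem~\ref{thm:step} measures the progress of one step, and Theorem~\ref{thm:conv} counts the steps.

\begin{theorem}\label{thm:step}
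If $g^k>0$, then either $r^{k+1}\ge r^k+1/(12M^4)$, or $(r^k,r^{k+1}]$ contains a fraction with denominator at most $3M^2$.
\end{theorem}

\begin{proof}
Drop the superscript $k$ and put $\vec z=\vec x^{k+1}/\|\vec x^{k+1}\|_\infty$. Among vectors with $\|\vec z\|_\infty=1$, it maximizes
\[
R(\vec z)=\frac{(\vec z,\vec s)-2Mr}{\|\vec z\|_p}.
\]
Comparison with a sign vector of $\vec s$ gives $g/n\le R(\vec z)\le(\vec z,\vec s)-2Mr\le g$. By Eq.~\eqref{eq:sub},
\[
(r^{k+1}-r)(2M-N(\vec z))=I(\vec z)+rN(\vec z)-2Mr\ge g/n.
\]
This proves the first alternative when $g\ge1/(6M^2)$.

Now let $g<1/(6M^2)$. We claim that
\begin{equation}\label{eq:sat}
|s_i|>g\quad\Longrightarrow\quad z_i=\sign(s_i).
\end{equation}
Otherwise, replace $z_i$ by $\sign(s_i)$ and let $\tau>0$ be the size of the change. The numerator of $R$ grows by $|s_i|\tau$ and its denominator by at most $\tau$. Since $|s_i|>R(\vec z)>0$, this contradicts maximality.

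The function $t\mapsto\|\vec u+t\vec v\|_1-2Mt$ has slopes at most $-M$ and equals $g$ at $r$. So it has a zero $\hat r\in(r,r+g/M]$. Let $\vec e\in\{\pm1\}^n$ be a sign vector of $\hat{\vec s}=\vec u+\hat r\vec v$, and let $B\le M$ be a common denominator of $\vec v$. Then
\[
\hat r=\frac{B(\vec e,\vec u)}{q},\qquad q=B\big(2M-(\vec e,\vec v)\big)\in\{1,\dots,3M^2\},
\]
so $\hat r$ and all $\hat s_i$ are integer multiples of $1/q$. If $\hat s_i\ne0$, then $|\hat s_i|>2g$ while $|s_i-\hat s_i|\le g$. Eq.~\eqref{eq:sat} then gives $z_i=\sign(\hat s_i)$. Consequently
\[
I(\vec z)+\hat rN(\vec z)\ge(\vec z,\hat{\vec s})=\|\hat{\vec s}\|_1=2M\hat r,
\]
which means $r^{k+1}\ge\hat r$.
\end{proof}

\begin{theorem}[polynomial-step local convergence]\label{thm:conv}
For every $p\in[1,\infty]$ and $\vec x^0\ne\vec0$, the sequence $\{r^k\}$ of \textbf{CIA1} is eventually constant. For all but at most $35M^4$ indices $k$, the iterate $\vec x^k$ is binary and maximizes $F$ on $K(\vec x^k)$. For $p\in\{1,\infty\}$ there are at most $5M^2$ exceptions.
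\end{theorem}

\begin{proof}
Let $T$ be the number of indices with $g^k>0$. At most $5M^4$ fractions in $(0,1]$ have denominator at most $3M^2$, so Theorem~\ref{thm:step} gives $T\le17M^4$. For $p\in\{1,\infty\}$, Proposition~\ref{prop:cia}(2) shows that $r^{k+1}=i/(2M-j)$ with $i,j\in\{0,\dots,M\}$, so $T\le(M+1)^2$. After the last such index the iterates become binary, and the monotone sequence $r^k$ stabilizes.

Apart from at most $2T+1$ indices, we have $g^{k-1}=g^k=0$, so $\vec x^k$ is binary. Let $\vec y\in K(\vec x^k)$. Some permutation sorts both $\vec y$ and $\vec x^k$. On the cone of vectors sorted by it, $I$ is linear. So is $N$, since a weighted median can be taken at a fixed position. Hence $I+r^kN$ equals some $(\vec s,\cdot)$ on this full-dimensional cone, and $\vec s$ is a subgradient at each of its points. Proposition~\ref{prop:cia}(3) gives
\[
I(\vec y)+r^kN(\vec y)=(\vec s,\vec y)\le2Mr^k\|\vec y\|_\infty,
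\]
that is, $F(\vec y)\le r^k$.
\end{proof}

\begin{remark}
One may stop at the first binary iterate with $g^k=0$. For real weights, the same proof gives finitely many exceptions: there are finitely many possible $\hat r$, and the least possible nonzero $|\hat s_i|$ replaces $1/(3M^2)$. Thus Theorem~3.2 of \cite{SY} is recovered in full, with the larger neighborhood.
\end{remark}

\begin{remark}
A bound polynomial in $n$ and $\log M$ is unlikely. Take a maxcut instance with degrees $d_i$ and volume $M_0$. Add a triangle $abc$ with $w_{ab}=w_{bc}=2L$ and $w_{ac}=L$, where $L$ is a large multiple of $M_0^2$, and join $b$ to each $i$ with weight $2d_i$. A cut whose anti-Cheeger value $r$ is optimal under single moves separates $b$ from $a,c$. So $r=\frac23+O(M_0/L)$, and the side $S\ni a,c$ has the larger volume. Moving $i$ changes $\cut(S)-r\vol(S)$ by its original maxcut gain plus $\pm(3r-2)d_i$, and $|3r-2|d_i<1$. The cut therefore induces a local maxcut, and finding one is PLS-complete \cite{SchY}.
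\end{remark}

\section{Solution quality}\label{sec:quality}

\subsection{Comparison with the max bisection}

Feige, Karpinski and Langberg \cite{FKL} turned cuts of regular graphs into bisections by shrinking the larger side. We observe that the anti-Cheeger denominator already pays for this operation.

\begin{theorem}[global guarantee]\label{thm:ratio}
We have $\ah(G)\le\hb(G)\le(1+\Delta/M)\ah(G)$. If $\vec x^0$ is computed by Steps 1--3, then for every $k\ge0$ the expectation of $r^k$ is at least
\[
\frac{0.8776}{1+\Delta/M}\,\ah(G).
\]
\end{theorem}

\begin{proof}
Let $S$ be optimal with $\vol(S)\ge M/2$. Set $x_i=M/\vol(S)-1$ on $S$ and $x_i=-1$ elsewhere. Then $\vec x\in\Omega$, and the edges leaving $S$ alone contribute $\cut(S)/\vol(S)$ to $\val(\vec x)$. Hence $\ah\le\hb$.

Next apply Steps 2 and 3 to any point of $\Omega$. The function $\val$ is convex on each segment of Step~2, so it does not decrease there. Suppose that $x_v$ remains fractional, and replace it by $\pm1$ with probabilities $(1\pm x_v)/2$. The expected cut weight is $M\val(\vec x)/2$. The expected larger volume is $(M+d_v(1-x_v^2))/2\le(M+\Delta)/2$. So one of the two signs gives
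\begin{equation}\label{eq:round}
F(\vec x^0)\ge\frac{\val(\vec x)}{1+\Delta/M}.
\end{equation}
This also holds if no coordinate is fractional, and it proves the upper bound on $\hb$.

A bisection of $\widehat G$ with averages $\vec x$ has weight $M\val(\vec x)/2$. Conversely, Step~2 shows that $\hb$ is attained with at most one fractional coordinate $x_v$. For this coordinate, $d_v(1+x_v)/2=M/2-\vol(\{i:x_i=1\})$ is an integer, so the point comes from a bisection of $\widehat G$. Thus Step~1 gives expected $\val$ at least $0.8776\,\hb$. Eq.~\eqref{eq:round} and $r^k\ge r^0$ finish the proof.
\end{proof}

\subsection{Comparison with the maxcut}

A unique game is a bipartite graph with a permutation $\pi_{ab}$ of a label set $\{1,\dots,R\}$ on each edge. A labeling satisfies $ab$ if $\pi_{ab}$ maps the label of $a$ to that of $b$. The value of the game is the largest fraction of edges that a labeling satisfies. A promise problem is \emph{Unique Games hard} if, for some $\epsilon>0$ and every fixed $R$, distinguishing value at least $1-\epsilon$ from value at most $\epsilon$ reduces to it in polynomial time \cite{Khot}.

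\begin{theorem}[separation from the maxcut]\label{thm:hard}
There are constants $c_0,c_1>0$ with $c_0/c_1<\agw$ such that distinguishing $\ah(G)\ge c_1$ from $\ah(G)\le c_0$ is Unique Games hard. This holds for unweighted simple graphs with $\Delta/M$ below any prescribed positive constant.
\end{theorem}

We work with distributions of biased bits and threshold rounding, following \cite{Austrin,BHPZ}. From here on, the notation is independent of Eq.~\eqref{eq:iter}. Let $\theta\in(2.3311,2.3312)$ be the minimizer of $2\theta/(\pi(1-\cos\theta))$, which satisfies $\tan(\theta/2)=\theta$. Put
\[
\rho=\cos\theta=-0.6891\ldots,\qquad\sigma=\sin\theta,\qquad J_*=1-2\theta/\pi,
\]
so that $1-J_*=\agw(1-\rho)$. Let $\Psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function.

A pair $(\mu,\mu')$ is \emph{ordinary} if $|\mu|,|\mu'|<0.71$ and $|\mu+\mu'|<0.31$. It is \emph{anchored} if $\mu=1$ and $|\mu'|<0.71$. Set $\varrho=\rho$ in the first case and $\varrho=\mu'$ in the second. Each pair defines two random signs, equal to $(z,z')$ with probability $(1+z\mu+z'\mu'+zz'\varrho)/4$. For an ordinary pair, all four probabilities are positive and the covariance $\rho-\mu\mu'$ is negative. In that case define
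\[
J_{\mu,\mu'}(\tau,\tau')=\E[\sign(\tau+x)\sign(\tau'+x')],
\]
where $x,x'$ are centered jointly Gaussian variables with variances $1-\mu^2$, $1-\mu'^2$ and covariance $\rho-\mu\mu'$.

A \emph{rule} $T$ consists of a Borel function $t:\R\to[-\infty,\infty]$ and a number $m(1)\in[0,1]$. For $|\mu|<0.71$ put $m(\mu)=\Psi(t(\mu)/\sqrt{1-\mu^2})$. Let $J_T(\mu,\mu')$ be $J_{\mu,\mu'}(t(\mu),t(\mu'))$ on ordinary pairs and $m(1)m(\mu')$ on anchored pairs. For a probability measure $\nu$ on pairs, set
\[
L_\lambda(\nu,T)=\int\Big(J_T(\mu,\mu')+\lambda\frac{m(\mu)+m(\mu')}2\Big)d\nu,\qquad
\dev(\nu)=2|\bar\mu|+|\bar\varrho-\rho|,
\]
where $\bar\mu=\frac12\int(\mu+\mu')\,d\nu$ and $\bar\varrho=\int\varrho\,d\nu$. The key fact is proved in Appendix~\ref{app:gap}.

\begin{proposition}\label{prop:gap}
There are $\lambda\in(0,1)$ and a finitely supported $\nu$ with $\min_TL_\lambda(\nu,T)>J_*+\dev(\nu)$.
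\end{proposition}

Recall that the degree-$k$ influence of a coordinate is the sum of the squared Fourier coefficients over the sets of size at most $k$ that contain it.

\begin{proposition}[Theorem 1.14 and Proposition 1.15 in \cite{Mossel}]\label{prop:mossel}
For each ordinary pair and $\epsilon'>0$, there are $k,\tau>0$ with the following property for all $R$. Let $(\vec z,\vec z')$ consist of $R$ independent copies of the associated signs. If $f,f':\{\pm1\}^R\to[-1,1]$ have all degree-$k$ influences at most $\tau$, then $\E f(\vec z)f'(\vec z')\ge J_{\mu,\mu'}(t,t')-\epsilon'$. Here $t,t'$ are chosen so that $\sign(t+x)$ and $\sign(t'+x')$ have the same means as $f$ and $f'$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $\lambda,\nu$ from Proposition~\ref{prop:gap} and let $L$ be the minimum there. The zero rule shows that $L\le0$. Put $c_0'=(1-L)/2$ and $c_1'=(1-\bar\varrho)/(2+2|\bar\mu|)$. Then
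\[
2\agw c_1'\ge\agw(1-\bar\varrho)-2|\bar\mu|\ge1-J_*-\dev(\nu)>2c_0'.
\]
So it suffices to realize $c_0',c_1'$ up to $O(\epsilon')$ for arbitrarily small $\epsilon'>0$. We adapt the reduction of \cite{KKMO}.

The vertices are triples $(b,\mu,\vec z)$, where $b$ is a right vertex of the game, $\mu$ occurs in $\nu$, and $\vec z\in\{\pm1\}^R$. All triples with $\mu=1$ are merged into one vertex $o$. Sample a left vertex $a$ in proportion to its degree, two independent edges $ab,ab'$, a pair from $\nu$, and $R$ independent copies $(\vec z,\vec z')$ of its signs. Join $(b,\mu,\vec z\circ\pi_{ab}^{-1})$ to $(b',\mu',\vec z'\circ\pi_{ab'}^{-1})$. Let $(A_{ij})$ be the symmetrized probability matrix of this edge. For a $[-1,1]$-valued function $\phi$ on the vertices, put
\[
J(\phi)=\sum_{i,j}A_{ij}\phi_i\phi_j,\qquad B(\phi)=\sum_{i,j}A_{ij}\phi_i.
\]
A cut with signs $\phi$ has anti-Cheeger value $(1-J)/(2+2|B|)$.

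Suppose a labeling satisfies a fraction $1-\epsilon$ of the edges. Let $\phi(o)=1$, and let $\phi(b,\mu,\vec z)$ be the coordinate of $\vec z$ indexed by the label of $b$. Then $J=\bar\varrho+O(\epsilon)$ and $B=\bar\mu+O(\epsilon)$, so this cut has value at least $c_1'-O(\epsilon)$.

Suppose instead that the game has value at most $\epsilon$, and let $\phi$ be any $[-1,1]$-valued function. Changing its sign, assume $\phi(o)\ge0$. Define $\phi_{a,\mu}(\vec z)=\E_b\,\phi(b,\mu,\vec z\circ\pi_{ab}^{-1})$. Choose $k,\tau$ for all ordinary pairs of $\nu$ at once. Call $a$ bad if some $\phi_{a,\mu}$ with $\mu\ne1$ has a coordinate of degree-$k$ influence above $\tau$, and label $a$ by that coordinate. By convexity, for at least a fraction $\tau/2$ of the edges $ab$, the corresponding coordinate of $\phi(b,\mu,\cdot)$ has influence at least $\tau/2$. If $\nu$ uses $n_\nu$ biases, each $b$ has at most $2kn_\nu/\tau$ such coordinates. Labeling $b$ by a random one shows that
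\[
\Pr(a\text{ is bad})\le4kn_\nu\epsilon/\tau^2\le\epsilon'
\]
for small $\epsilon$. For any other $a$, the means of the $\phi_{a,\mu}$ define a rule with $m(1)=\phi(o)$. Apply Proposition~\ref{prop:mossel} to the ordinary pairs; the anchored pairs incur no error. Averaging over $a$ gives $J+\lambda B\ge L-O(\epsilon')$. Since $\lambda\le1\le1-L$,
\begin{equation}\label{eq:sound}
\frac{1-J}{2+2|B|}\le\frac{1-L+\lambda|B|}{2+2|B|}+O(\epsilon')\le c_0'+O(\epsilon').
\end{equation}

Finally we remove the weights, in the spirit of \cite{CST}. Up to total error $\epsilon'$, the matrix $A$ is proportional to a symmetric matrix $(w_{ij})$ of polynomially bounded nonnegative integers; discard its zero rows. Take a large, polynomially bounded prime $q>\max w_{ij}$. Replace $i$ by the vertices $(i,c,\vec u)$ with $c\in\mathbb F_q$ and $\vec u\in\mathbb F_q^3$. Join $(i,c,\vec u)$ to $(j,c',\vec u')$ when $c+c'+(\vec u,\vec u')\in\{1,\dots,w_{ij}\}$. Every copy of $i$ has degree $q^3\sum_jw_{ij}$.

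Expand the indicator of $\{1,\dots,w_{ij}\}$ in additive characters. The trivial character has coefficient $w_{ij}/q$, and no coefficient is larger in modulus. By orthogonality, each nontrivial character gives a bilinear form of normalized norm $q^{-3/2}$. Hence a cut of the new graph has the same $B$ as its vector $\phi$ of averages, and the same $J$ up to $q^{-1/2}$. Deleting loops changes both by $O(q^{-3})$. Thus the lower bound $c_1'$ and Eq.~\eqref{eq:sound} persist up to arbitrarily small errors, and $\Delta/M=O(q^{-4})$.
\end{proof}

\section{Conclusion and outlook}\label{sec:end}

\textbf{CIA1} reaches a local maximizer in a number of steps polynomial in the volume. When $\Delta=o(M)$, a suitable initial point gives it the ratio $0.8776-o(1)$, while some ratio below $\agw<0.8786$ is Unique Games hard. The separation from $\agw$ is obtained by contradiction and has no explicit size. The exact threshold remains open, as does the removal of the factor $1+\Delta/M$. The initial point inherits the very large running time exponent of \cite{ABG}, so a practical substitute would also be valuable.

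\appendix
\section{Gaussian estimates near a half-plane}\label{app:gauss}

Let $X=(y,x)$ and $W=(w,z)$ be independent standard Gaussian vectors in $\R^2$, and put $X'=(y',x')=\rho X+\sigma W$. We abbreviate $f(X),f(X')$ to $f,f'$. The group $O(2)$ acts simultaneously on $\xi=(y,w)$ and $\zeta=(x,z)$. One reflection sends $W$ to $-W$ and fixes $X$. Another, the \emph{swap}, exchanges the directions $(1,0)$ and $(\rho,\sigma)$, and hence exchanges $X$ and $X'$.

Throughout, $\delta>0$ is sufficiently small and $\eta=\eta_\delta=\exp(-\delta^{-1/2})$. Positive constants $c,C$ do not depend on $f$, $\delta$ or $\lambda$.

\begin{proposition}[\cite{Borell}; Theorems 1 and 2 in \cite{Eldan}]\label{prop:borell}
Let $X,Y$ be standard Gaussian vectors in $\R^2$ with fixed correlation $r\in(0,1)$.
\begin{enumerate}
\item[(1)] Among $[-1,1]$-valued $f,g$ with given means, $\E f(X)g(Y)$ is minimized by the sign functions of two oppositely oriented half-planes.
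\item[(2)] Let a set $A$ and a half-plane $H$ have Gaussian measure $\frac12$. Then $\Pr(X,Y\in H)-\Pr(X,Y\in A)\ge0$, with equality only if $A$ is a half-plane up to a null set. This difference is at least $c\varepsilon/|\log\varepsilon|$ whenever $\varepsilon=|\E X1_H(X)|^2-|\E X1_A(X)|^2<\exp(-1/r)$.
\end{enumerate}
\end{proposition}

Given $f:\R^2\to[-1,1]$, let $(a,b)$ be the unit vector in the direction of $\E fX$, or $(0,1)$ if $\E fX=0$. Define
\[
\ell=ay+bx,\quad v=by-ax,\quad h=\sign\ell,\quad e=f-h,
\]
\[
D=\E|e\ell|=\sqrt{2/\pi}-|\E fX|,\qquad\bar m=\E f=\E e,\qquad\Lambda=\E ff'-J_*.
\]

\begin{lemma}\label{lem:stab}
For every fixed polynomial $R$,
\begin{gather}
\E|eR(v)|\le C\sqrt D,\qquad\E|ee'|\le CD,\label{eq:e}\\
\Lambda\ge c\sqrt\delta\,(D-\eta),\label{eq:stab}\\
\Lambda\ge\bar m^2,\qquad\Lambda\ge\theta\bar m^2-C\bar m^4.\label{eq:mean}
\end{gather}
\end{lemma}

\begin{proof}
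Put $A(v)=\E[|e|\mid v]$. Since $|e|\le2$ and $\ell$ has bounded density, $\E[|e\ell|\mid v]\ge cA(v)^2$. So $\E A^2\le CD$, and Cauchy--Schwarz gives the first bound. The part of $\E|ee'|$ where $|\ell|>1$ or $|\ell'|>1$ is at most $4D$. On $[-1,1]^2$, the density of $(\ell,\ell')$ is at most $C$ times the product of its marginals. As $(\ell,\ell')$ is independent of $(v,v')$, the remaining part is at most $C\E A(v)A(v')\le CD$.

Replacing $f$ by its odd part keeps $D$ and does not increase $\Lambda$, by the Hermite expansion. The odd $[-1,1]$-valued functions form a weakly compact convex subset of $L^2$, in which the $\pm1$-valued ones are dense. On this set $D$ and $\Lambda$ are weakly continuous, and $\Lambda$ is strictly concave. Apply Proposition~\ref{prop:borell}(2) with $Y=-X'$, noting that $\varepsilon$ is comparable to $D$. We obtain $\Lambda\ge cD/(1+|\log D|)$ for small $D$. The minimizers of $\Lambda$ are extreme points, hence $\pm1$-valued, hence half-planes. So compactness extends the bound to all $D$, and Eq.~\eqref{eq:stab} follows.

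By Proposition~\ref{prop:borell}(1), $\E ff'\ge J_{0,0}(\tau,\tau)$ with $\Psi(\tau)=\bar m$. Differentiating and using $(1-\rho)/\sigma=\theta$ gives
\[
J_{0,0}(\tau,\tau)-J_*=\int_0^{|\bar m|}2\Psi(\theta\Psi^{-1}(u))\,du.
\]
This implies Eq.~\eqref{eq:mean}.
\end{proof}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[0.01,\infty)$. Define
\[
\omega=\frac{\chi(\delta^2|\xi|^2)}{\sqrt{1-\delta^2|\xi|^2}}\exp\Big(-\frac{\delta^2(\xi,\zeta)^2}{2(1-\delta^2|\xi|^2)}\Big).
\]
Apart from the cutoff, this weight changes the law of $\zeta$ given $\xi$ to $\mathcal N(0,\mathrm{Id}-\delta^2\xi\xi^T)$. It is bounded and $O(2)$-invariant. Each of its derivatives in $(\delta,\xi,\zeta)$ is bounded by a polynomial in $|\xi|+|\zeta|$.

Let $\mathcal B=\{|\xi|^2+|\zeta|^2\le4\delta^{-1/2}\}$. A fixed polynomial is at most $\delta^{-C}$ in modulus on $\mathcal B$, and has Gaussian $L^1$-norm $O(\eta)$ outside $\mathcal B$. So Eq.~\eqref{eq:e} gives, for any fixed polynomial $R(\xi,\zeta)$,
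\begin{equation}\label{eq:crude}
\E|Re|\le\delta^{-C}\sqrt D+C\eta,\qquad\E|Ree'|+\E|Re\ell|\le\delta^{-C}D+C\eta.
\end{equation}

\begin{lemma}\label{lem:base}
We have $\E\omega ff'=J_*+\Lambda+O(\delta D+\eta)$ and $\E\omega f=\bar m+O(\delta\sqrt D+\eta)$.
\end{lemma}

\begin{proof}
Up to $O(\eta)$ in $L^1$, the function $\omega-1$ equals $\tilde\omega=(\omega-1)1_{\mathcal B}$. The latter is $O(2)$-invariant, with $|\tilde\omega|\le C\delta$ and $\E\tilde\omega=O(\eta)$. Averaging over rotations gives $\E\tilde\omega hh'=J_*\E\tilde\omega$ and $\E\tilde\omega h=0$. Next, $h'=\sign(\rho\ell+\sigma(aw+bz))$ changes sign under $W\mapsto-W$ unless $\sigma|aw+bz|\le|\rho\ell|$. Hence $|\E[\tilde\omega h'\mid X]|\le C\delta|\ell|$. Now expand $f=h+e$, and use the swap and Eq.~\eqref{eq:e}.
\end{proof}

Let $H_k$ be the monic Hermite polynomials for the standard normal law, and let $\mathcal H_k$ be the span of the products $H_i(y)H_{k-i}(w)$. For odd $k$ put $\beta_k=\E H_k(|w|)=\sqrt{2/\pi}\,H_{k-1}(0)$.

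\begin{lemma}\label{lem:hermite}
Assume $b\ge0$, and write $s=a/\delta$ and $\js=1+|s|$. Fix $P_k\in\mathcal H_k$.
\begin{enumerate}
\item[(1)] For a fixed bounded function $U$ on $\R^2$ that is positively homogeneous of degree zero,
\[
\E[\omega P_k(\xi)U(a\xi+b\zeta)]=\delta^kH_k(s)\,\E[P_k(\xi)U(\xi)]+O(\delta^{k+1}\js^k).
\]
\item[(2)] If $k$ is odd and the part of $P_k$ that is odd in $w$ equals $H_k(w)$, then
\[
\E[\omega P_keh']=\delta^k\beta_kH_k(s)\,\bar m+O(\delta^{k+1}\js^k\sqrt D+\delta^{-C}D+\eta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $(a,b)=(\sin\psi,\cos\psi)$ with $|\psi|\le\pi/2$. Taking $a\xi+b\zeta$ and $b\xi-a\zeta$ as integration variables shows that the left side is smooth in $(\psi,\delta)$, including at $\delta=0$. There it equals $a^k\E P_kU$. Note that $\delta^kH_k(a/\delta)$ is a homogeneous polynomial of degree $k$ in $(a,\delta)$, equal to $a^k$ at $\delta=0$.

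The cutoff does not affect Taylor coefficients at $(\psi,\delta)=(0,0)$. With $\tilde a=a/b$, Mehler's formula says that the density of $\mathcal N(\tilde a\xi,\mathrm{Id}-\delta^2\xi\xi^T)$ relative to the standard Gaussian, at a point $g$, is
\[
\sum_{i\ge0}\delta^iH_i(\tilde a/\delta)\,\frac{|\xi|^iH_i((g,\xi)/|\xi|)}{i!}.
\]
The $i$th term is a polynomial of degree $i$ in $\xi$. On integration against $P_k(\xi)U(g)$, the terms with $i<k$ vanish, and the $k$th gives $\delta^kH_k(\tilde a/\delta)\E P_kU$. So the remainder in (1) is smooth, has no Taylor terms of degree at most $k$ at the origin, and vanishes when $\delta=0$. Its $\delta$-derivative is therefore $O((|\psi|+\delta)^k)$. Integrating in $\delta$ proves (1).

(2) Let $\varphi(X)=\E[\omega P_kh'\mid X]$, and first take $X=v(b,-a)$, so that $h'=\sign(aw+bz)$. The reflection $W\mapsto-W$ lets us replace $P_k$ by $H_k(w)$. Rotating $W$ shows that $\varphi(v(b,-a))$ is smooth in $(\psi,\delta)$, with derivatives bounded by polynomials in $v$. At $\delta=0$ it equals $a^k\beta_k$.

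Ignoring the cutoff, the mass of $\omega$ given $(y,x,w)$ is $1+O(\delta^2)$ and does not depend on $w$. Under this conditional weight, since $x=-(a/b)y$, the variable $(a/b)w+z$ has law $\mathcal N(\tilde aw,1-\tilde\delta^2w^2)$, where now
\[
\tilde a=\frac{a/b}{1-\delta^2y^2},\qquad\tilde\delta^2=\frac{\delta^2}{1-\delta^2y^2}.
\]
The argument for (1), in one dimension, gives
\[
\varphi(v(b,-a))=\delta^k\beta_kH_k(s)+O(\delta^{k+1}\js^k(1+|v|)^C).
\]
Finally, $\varphi$ is a Gaussian integral of a smooth function against $\sign(\rho\ell+\sigma(aw+bz))$, so its gradient in $X$ is polynomially bounded. Leaving the line $\ell=0$ thus adds $O(|\ell|(1+|X|)^C)$. Multiply by $e$ and apply Eqs.~\eqref{eq:e} and~\eqref{eq:crude}.
\end{proof}

\section{Threshold rounding for the anti-Cheeger cut}\label{app:gap}

We prove Proposition~\ref{prop:gap}. Suppose that it fails. As in \cite{OW}, we pass to a random rule by minimax.

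Fix $\lambda\in(0,1)$ and a fine grid in $[-0.7,0.7]$. Rules restricted to the grid form a compact space, and $L_\lambda(\nu,T)-\dev(\nu)$ is continuous, and concave in $\nu$. The minimax theorem gives a random rule for which its expectation is at most $J_*$ for all $\nu$ on the grid. Extend $t$ to $\R$ by its value at the nearest grid point. On the relevant compact set of pairs, $J_{\mu,\mu'}(\tau,\tau')$ and $\Psi(\tau/\sqrt{1-\mu^2})$ are continuous in the biases, uniformly in the thresholds. So, for a fine enough grid,
\begin{equation}\label{eq:dual}
\bE L_\lambda(\nu,T)\le J_*+\dev(\nu)+\lambda^3
\end{equation}
for every $\nu$ whose pairs obey the bounds $0.7$ and $0.3$ in place of $0.71$ and $0.31$. Here $\bE$ averages over the rule, whose law depends on $\lambda$.

At scale $\delta$ we apply Appendix~\ref{app:gauss} to $f(y,x)=\sign(t(\delta y)+x)$. This function is nondecreasing in $x$, so $b\ge0$. Let $P$ be a combination, with bounded coefficients, of fixed swap-invariant elements of spaces $\mathcal H_k$ with $k\ge2$. Assume $|P|\le1$ for $|\xi|\le0.1/\delta$. The weight $\chi(\delta^2|\xi|^2)(1+P)$ has mass $1+O(\eta)$. The normalized law $\nu$ of $(\delta y,\delta y')$ under it has $\dev(\nu)=O(\eta)$, because $P$ is orthogonal to affine functions. Thus Eq.~\eqref{eq:dual} gives
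\begin{equation}\label{eq:test}
\bE\,\E[\omega(1+P)(ff'+\lambda f)]\le J_*+\lambda^3+C\eta.
\end{equation}

Take $P=0$. Lemmas~\ref{lem:stab} and~\ref{lem:base} yield $c\sqrt\delta\,\bE D\le C\lambda\sqrt{\bE D}+\lambda^3+C\eta$. Hence, at every small scale,
\begin{equation}\label{eq:D}
\bE D\le C(\lambda^2+\eta_\delta)/\delta.
\end{equation}
From now on $\delta=(3\log(1/\lambda))^{-2}$, and $s=a/\delta$ refers to this scale. Then $\eta=\lambda^3$, and $\lambda=o(\delta^j)$ for every fixed $j$. All limits are taken as $\lambda\to0$, and $Z$ denotes a standard normal variable.

\begin{lemma}\label{lem:moments}
The variable $|s|$ converges to $|Z|$ in distribution and in all moments.
\end{lemma}

\begin{proof}
Let $U(\xi)=\sign(y)\sign(y')$, so that $hh'=U(a\xi+b\zeta)$. For even $k\ge2$, let $P_k$ be the projection of $U$ onto $\mathcal H_k$. It is swap-invariant. To see that it is nonzero, compute
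\[
\frac d{du}\E U(y,w+u)=\sigma\Psi'(\sigma u)\Psi(|\rho|u).
\]
Both factors have alternating Taylor series, so every odd power of $u$ occurs in the product. Hence $\E[UH_k(w)]\ne0$.

Use $P=\pm\sqrt\lambda P_k$ in Eq.~\eqref{eq:test}. Lemmas~\ref{lem:stab} and~\ref{lem:base} give $\E\omega ff'\ge J_*-C\eta$. With Eqs.~\eqref{eq:crude} and~\eqref{eq:D}, we get $\bE\E[\omega P_khh']=O(\sqrt\lambda)$. By Lemma~\ref{lem:hermite}(1),
\[
\bE H_k(s)=O(\delta\,\bE\js^k).
\]
Since $H_k(s)\ge c\js^k-C$, the moment $\bE\js^k$ stays bounded and $\bE H_k(s)\to0$. Apply the method of moments to $s$ multiplied by an independent random sign.
\end{proof}

For an ordinary pair, $J_{\mu,\mu'}(s\mu,s\mu')$ is even in $s$. Also, $Z\mu+x$ and $Z\mu'+x'$ are standard normal with correlation $\rho$. Therefore
\begin{equation}\label{eq:hyper}
\bE J_{\mu,\mu'}(s\mu,s\mu')\longrightarrow J_*.
\end{equation}
The thresholds $t(\mu)=s\mu$ are those of hyperplane rounding. We show that the rule approaches them at all biases. Define
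\[
\varepsilon(\mu)=\min\{1,|t(\mu)-s\mu|\},\qquad
\mathcal E(r)=\limsup_{\lambda\to0}\frac1{2r}\int_{-r}^r\bE\,\varepsilon(\mu)^2\,d\mu.
\]

\begin{lemma}\label{lem:rigid}
We have $\mathcal E(0.7)=0$.
\end{lemma}

\begin{proof}
We first prove that, for small $r$,
\begin{equation}\label{eq:decay}
\mathcal E(r)\le C\exp(-cr^{-1/2}).
\end{equation}
Consider the scales $\delta_j=2^j\delta$, up to the one in $[r,2r)$. Denote their data by $a_j,b_j,D_j$, and let $s_j=a_j/(b_j\delta_j)$. Since $\lambda^2\le\eta_{\delta_j}^{2/3}$, Eq.~\eqref{eq:D} shows that $\Sigma=\sum_j\sqrt{D_j}/\delta_j$ satisfies $\bE\Sigma\le C\exp(-cr^{-1/2})$.

By Eq.~\eqref{eq:e}, the functions $\sign(t(\mu)+x)$ and $\sign(a_j\mu/\delta_j+b_jx)$ differ on a fraction $O(\sqrt{D_j})$ of the box $[-\delta_j,\delta_j]\times[-1,1]$. So, in the coordinates $(\mu/\delta_j,x)$, consecutive half-planes make an angle $O(\sqrt{D_j}+\sqrt{D_{j+1}})$. If this angle is small and $|s_j|\delta_j\le\frac12$, then
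\[
|s_{j+1}-s_j|\le C(\sqrt{D_j}+\sqrt{D_{j+1}})/\delta_j.
\]
Consider the event that $\Sigma$ is below a small constant and $|s|\le1/(10r)$. On it, $s_0=s+o(1)$, and induction gives $|s_j-s_0|\le C\Sigma$ and $|s_j|\delta_j\le\frac12$ for all $j$. The last box then shows that the average of $\varepsilon$ over $[-r,r]$ is at most $C\Sigma+o(1)$. Markov's inequality and Lemma~\ref{lem:moments} bound the probability of the complementary event, proving Eq.~\eqref{eq:decay}.

Next we derive a recursion. Put $\mu_i=\mu\cos(i\theta)$ and $\varepsilon_i=\varepsilon(\mu_i)$ for $i=0,1,2$. The functions $J_{\mu,\mu'}$ and their first two derivatives are uniformly bounded on the pairs in use. For any such pair, write $\mu'=\rho\mu+\sigma\mu^\perp$ and $x'=\rho x+\sigma x^\perp$. Then $x^\perp$ has variance $1-(\mu^\perp)^2$ and covariance $-\mu\mu^\perp$ with $x$. If $q_\mu$ is the density of $x$, then
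\[
\partial_\tau J_{\mu,\mu'}(s\mu+\tau,s\mu')=2q_\mu(s\mu+\tau)\,\E\big[\sign\big(|\rho|\tau+\sigma(s\mu^\perp+x^\perp)\big)\bigm|x=-s\mu-\tau\big].
\]
For $(\mu_0,\mu_1)$ we have $\mu^\perp=0$, and the conditional expectation is $\Psi(|\rho|\tau/\sigma)$. Write $\Xi_i=J_T(\mu_i,\mu_{i+1})-J_{\mu_i,\mu_{i+1}}(s\mu_i,s\mu_{i+1})$. Integrating in $\tau$ and then changing the second threshold gives
\begin{equation}\label{eq:one}
\Xi_0\ge c\exp(-2s^2\mu^2)\varepsilon_0^2-C\varepsilon_1\qquad(|\mu|\le0.7).
\end{equation}
At $\tau=0$ the derivative above is odd in $\mu^\perp$. Since $\mu_0+\mu_2=2\rho\mu_1$, the two neighbors of $\mu_1$ have opposite values of $\mu^\perp$. So the terms linear in $t(\mu_1)-s\mu_1$ cancel in $\Xi_0+\Xi_1$. Changing the three thresholds in turn gives
\begin{equation}\label{eq:two}
\Xi_0+\Xi_1\ge c\exp(-2s^2\mu^2)\varepsilon_0^2-C(\varepsilon_0\varepsilon_1+\varepsilon_1^2+\varepsilon_2)\qquad(|\mu|\le0.05).
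\end{equation}

Define $Y(r)$ like $\mathcal E(r)$, with an extra factor $\exp(-2s^2r^2)$ inside $\bE$. Splitting at $|s|=K$ gives
\begin{equation}\label{eq:split}
\mathcal E(r)\le2\exp(-K^2/2)+\exp(2K^2r^2)Y(r)\qquad(K\ge0).
\end{equation}
For $r\le0.05$, choosing $\exp(-K^2/2)=Y(r)$, or $K\to\infty$ if $Y(r)=0$, yields $\mathcal E(r)\le3Y(r)^{0.99}$.

Apply Eq.~\eqref{eq:dual} to the equal mixture of $(\mu_0,\mu_1)$ and $(\mu_1,\mu_2)$, with $\mu$ uniform on $[-r,r]$. This measure has $\dev=0$. By Eqs.~\eqref{eq:hyper} and~\eqref{eq:two},
\[
Y(r)\le C\Big(\sqrt{\mathcal E(r)\mathcal E(|\rho|r)}+\mathcal E(|\rho|r)+\sqrt{\mathcal E(|\cos2\theta|r)}\Big).
\]
As $\mathcal E\le1$, it follows that
\[
\mathcal E(r)\le C\max\{\mathcal E(|\rho|r)^{0.98},\ \mathcal E(|\cos2\theta|r)^{0.49}\}\qquad(r\le0.05).
\]
Since $|\rho|<0.7$ and $|\cos2\theta|<0.06$, both $0.98|\rho|^{-1/3}$ and $0.49|\cos2\theta|^{-1/3}$ exceed $1.1$.

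Fix a large $K$. By Eq.~\eqref{eq:decay}, the bound $\mathcal E(r)\le\exp(-Kr^{-1/3})$ holds on some interval $(0,r_1]$. Since $C\exp(-0.1K)\le1$, the recursion extends it to $r\le\min\{r_1/|\rho|,0.05\}$, and then to all $r\le0.05$. Letting $K\to\infty$ gives $\mathcal E=0$ on $(0,0.05]$.

Finally, suppose $r\le0.7$ and $\mathcal E(|\rho|r)=0$. Testing with $(\mu_0,\mu_1)$ alone and using Eq.~\eqref{eq:one} gives $Y(r)=0$. Then $\mathcal E(r)=0$ by Eq.~\eqref{eq:split}. Finitely many such steps reach $0.7$.
\end{proof}

\begin{lemma}\label{lem:positive}
The variable $s$ itself converges to $|Z|$ in all moments.
\end{lemma}

\begin{proof}
Mix the pairs $(1,\mu')$, with $\mu'$ uniform on $[\rho-\gamma,\rho+\gamma]$, and the pairs $(\mu,\mu)$, with $\mu$ uniform on $[-0.1,0]$. Suitable positive proportions, independent of the small number $\gamma$, give $\dev=0$. By Lemma~\ref{lem:rigid} and Eq.~\eqref{eq:hyper}, the average of $\bE J_T$ over the second family tends to $J_*$. Apply Eq.~\eqref{eq:dual}, use Lemma~\ref{lem:rigid} on the first family, and then let $\gamma\to0$. We find
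\[
\limsup\bE[m(1)\Psi(s\rho/\sigma)]\le J_*=\E\Psi(|Z|\rho/\sigma).
\]
With Lemma~\ref{lem:moments}, this says that
\[
\limsup\bE\big[\Psi(|s\rho|/\sigma)-m(1)\Psi(s|\rho|/\sigma)\big]\le0.
\]
Because $0\le m(1)\le1$, the integrand is nonnegative, and it is at least $\Psi(|s\rho|/\sigma)$ when $s<0$. So the negative part of $s$ tends to zero in probability, and Lemma~\ref{lem:moments} finishes the proof.
\end{proof}

\begin{proof}[Completion of the proof of Proposition~\ref{prop:gap}]
Let $k\in\{3,5,7,9\}$. With $j$ running over the odd integers from $1$ to $k$,
\[
\sin^k\vartheta=\sum_jb_{kj}\sin(j\vartheta),\qquad b_{kj}=2^{1-k}(-1)^{(j-1)/2}\binom{k}{(k-j)/2}.
\]
Take the homogeneous polynomial of degree $k$ in $(y,w)$ whose value at $(\cos\vartheta,\sin\vartheta)$ is
\[
\sum_jb_{kj}\frac{\cos(j(\vartheta-\theta/2))}{\sin(j\theta/2)}.
\]
It is swap-invariant, its odd part in $w$ is $w^k$, and its coefficient of $y^k$ is $c_k=\sum_jb_{kj}\cot(j\theta/2)$. Let $P_k\in\mathcal H_k$ be its image under the map $y^iw^j\mapsto H_i(y)H_j(w)$, which commutes with $O(2)$. Then $P_k$ is swap-invariant, Lemma~\ref{lem:hermite}(2) applies to it, and $\E[P_k\sign y]=c_k\beta_k$.

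For constants $\gamma_k$, put
\[
P=\lambda\sum_k\frac{\gamma_k}{\beta_k\delta^k}P_k,\qquad
A_1(s)=1+2\sum_k\gamma_kH_k(s),\qquad A_2(s)=\sum_k\gamma_kc_kH_k(s).
\]
This $P$ is allowed in Eq.~\eqref{eq:test} for small $\lambda$. It is odd, so $\E\omega Phh'=0$, and the Gaussian expectation in Eq.~\eqref{eq:test} equals
\[
\E\omega ff'+\lambda\E\omega f+2\E\omega Peh'+\E\omega Pee'+\lambda\E\omega Ph+\lambda\E\omega Pe.
\]
By Lemmas~\ref{lem:base} and~\ref{lem:hermite} and Eq.~\eqref{eq:crude}, this is
\[
J_*+\Lambda+\lambda A_1(s)\bar m+\lambda^2A_2(s)+O\big(\delta D+\lambda\delta\js^9\sqrt D+\lambda^2\delta\js^9\big).
\]
By Eq.~\eqref{eq:stab}, the error is at most $C\sqrt\delta\,\Lambda+C\lambda^2\delta\js^{18}$.

Since $|s|\le1/\delta$, we have $\lambda A_1(s)\to0$ uniformly. Hence Eq.~\eqref{eq:mean} gives
\[
(1-C\sqrt\delta)\Lambda+\lambda A_1(s)\bar m\ge-(1+o(1))\frac{\lambda^2A_1(s)^2}{4\theta}.
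\]
Indeed, the left side is nonnegative if $|\bar m|>2\lambda|A_1(s)|$, and otherwise $\Lambda\ge(\theta-o(1))\bar m^2$.

Subtract $J_*$ in Eq.~\eqref{eq:test}, divide by $\lambda^2$ and apply Lemma~\ref{lem:positive}. Odd Hermite polynomials remain orthogonal under the law of $|Z|$, so
\[
0\ge\E\big[4\theta A_2(|Z|)-A_1(|Z|)^2\big]=-1-4\sum_k\big(\gamma_k\beta_k(1-\theta c_k)+k!\,\gamma_k^2\big).
\]
Choosing $\gamma_k=-\beta_k(1-\theta c_k)/(2\cdot k!)$, we conclude that
\begin{equation}\label{eq:final}
\sum_{k\in\{3,5,7,9\}}\frac{\beta_k^2}{k!}(1-\theta c_k)^2\le1.
\end{equation}

For $j=1,3,5,7,9$, the numbers $(-1)^{(j-1)/2}\cot(j\theta/2)$ are finite and smaller than $0.43$, $-2.69$, $-2.04$, $0.32$, $0.56$, respectively. This gives the following values and bounds.
\[
\begin{array}{c|cccc}
k&3&5&7&9\\\hline
\text{upper bound on }c_k&-0.35&-0.69&-0.86&-0.94\\
\text{lower bound on }1-\theta c_k&1.8&2.6&3&3.1\\
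\frac\pi2\,\beta_k^2/k!&1/6&3/40&5/112&35/1152
\end{array}
\]
So the left side of Eq.~\eqref{eq:final} exceeds $\frac2\pi(0.54+0.50+0.40+0.29)>1.1$, a contradiction.
\end{proof}

\end{document}
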